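# Lim's fixed point theorem for closed values forces a uniformly convex space to be isomorphic to a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Lim's theorem, every compact-valued nonexpansive self-mapping of a bounded closed convex subset of a uniformly convex Banach space has a fixed point. We prove that if a real uniformly convex space is not isomorphic to a Hilbert space, then its closed unit ball carries a fixed-point-free nonexpansive self-mapping with nonempty closed, not necessarily convex, values. The proof rests on a linear theorem: a uniformly convex space is isomorphic to a Hilbert space whenever the unit functionals with 1-complemented kernels are isomorphically norming on a subspace of finite codimension. Conversely, in a Hilbert space an inertial Halpern-type algorithm converges strongly to a fixed point of any closed-valued nonexpansive mapping with bounded range. Hence a uniformly convex space has an equivalent uniformly convex norm in which Lim's theorem holds for closed values if and only if it is isomorphic to a Hilbert space.

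**Keywords.** Characterization of Hilbert spaces; Contractive projection; Fixed point property; Multivalued nonexpansive mapping; Uniformly convex space.

## 1. Introduction

Algorithms for the split null point problem of Byrne et al. [3] are often combined with fixed point constraints given by multivalued mappings. In 2021, Wang et al. [24] treated finitely many such constraints in Hilbert spaces. In 2023, Zhang and Wang [25] proposed an inertial method for the problem

$$x\in A^{-1}(0)\cap T^{-1}(B^{-1}(0))\cap\bigcap_{i=1}^\infty Fix(S_i).$$

Here $A$ and $B$ are maximal monotone, and $T$ is a bounded linear operator from a Hilbert space $\mathscr H$ into a uniformly convex and smooth Banach space $E$. The mappings $S_i$ are demicontractive, with closed bounded values. They act on $\mathscr H$ and not on $E$, and the existence of fixed points, the demiclosedness of $I-S_i$ and an endpoint condition are all assumed.

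To move such mappings from $\mathscr H$ to $E$, one would first like to know when they have fixed points there. For contractions, Nadler [18] showed in 1969 that closed bounded values suffice in every complete metric space. The classical theorems for nonexpansive mappings require compact values. Markin [17] treated compact convex values in Hilbert spaces, and Lami Dozo [13] treated spaces with Opial's property. In 1974, Lim [14] proved that

$$H(Sx,Sy)\le\|x-y\|\quad(x,y\in C)\qquad\Longrightarrow\qquad Fix(S)\ne\emptyset \tag{1.1}$$

whenever $C$ is a nonempty bounded closed convex subset of a uniformly convex space and the values of $S$ are nonempty compact subsets of $C$. The later results surveyed in [6] weaken the geometric hypothesis and keep the values compact. For single-valued mappings, a 2026 preprint [19] proves that reflexivity alone is enough.

This leads to the question: *in which uniformly convex spaces does (1.1) hold for closed values?*

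In this paper, we answer the question up to isomorphism. Our main result, Theorem 3.1, shows that (1.1) fails for closed values in **every** uniformly convex space that is not isomorphic to a Hilbert space. Thus no uniformly convex renorming of such a space can restore it.

The proof has two parts. Theorem 3.2 constructs a fixed-point-free mapping unless the space has many 1-complemented hyperplanes. Theorem 3.3 shows that a uniformly convex space with that many is isomorphic to a Hilbert space. To complete the characterization, we also prove (1.1) for closed values in Hilbert spaces, by an explicit algorithm.

## 2. Preliminaries

All spaces are real. We write $CB(C)$ for the family of nonempty closed bounded subsets of $C$, and $H$ for the Hausdorff metric. For $f\in E^*$ and $w\in E$, the operator $x\mapsto f(x)w$ is denoted by $f\otimes w$.

**Definition 2.1.** A mapping $S:C\to CB(E)$ is *nonexpansive* if $H(Sx,Sy)\le\|x-y\|$ for all $x,y\in C$. The space $E$ has the *closed-valued fixed point property* if, for every nonempty bounded closed convex $C\subset E$, every nonexpansive $S:C\to CB(C)$ has a point $p$ with $p\in Sp$.

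From now on $E$ is uniformly convex, hence reflexive. Its modulus of convexity $\delta$ is nondecreasing and positive on $(0,2]$, and

$$\|x\|,\|y\|\le r,\quad\|x-y\|\ge\varepsilon>0\quad\Longrightarrow\quad\Big\|\frac{x+y}{2}\Big\|\le r-r\,\delta(\varepsilon/r). \tag{2.1}$$

The name in the next definition follows Kalton and Randrianantoanina [11].

**Definition 2.2.** A pair $(f,w)\in E^*\times E$ is a *Flinn pair* if $\|f\|=f(w)=1$ and $\|I-f\otimes w\|\le1$. Let $\mathcal F$ be the set of all such $f$, that is, the unit functionals with 1-complemented kernel. Put

$$\rho(x)=\sup_{f\in\mathcal F}|f(x)|,$$

with $\rho=0$ if $\mathcal F=\emptyset$. We say that $E$ satisfies *condition (N)* if there are $c\in(0,1]$ and a closed subspace $E_0$ of finite codimension such that $\rho(x)\ge c\|x\|$ for all $x\in E_0$.

For a Flinn pair we have $1\le\|w\|\le2$. The projection $P=I-f\otimes w$ is constant on each line $x+\mathbb Rw$, so $Px$ is the point of least norm on that line.

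**Lemma 2.3.** *Let $(f,w)$ and $(f',w')$ be Flinn pairs with projections $P$ and $P'$, and let $\varepsilon>0$.*

(i) *If $\|x\|\le r$ and $|f(x)|\ge\varepsilon$, then $\|Px\|\le\|x\|-\varepsilon\delta(\varepsilon/r)$.*

(ii) *If $\|f-f'\|>\varepsilon$, then $\|w-w'\|\ge\frac\varepsilon2\delta(\varepsilon/3)$.*

*Proof.* (i) We have $\|x\|\ge\varepsilon$, $\|x-Px\|\ge\varepsilon$ and $\|Px\|\le\|(x+Px)/2\|$. Apply (2.1) with radius $\|x\|$.

(ii) Choose $\|x\|\le1$ with $|f(x)-f'(x)|\ge\varepsilon$. Put $y=x-f(x)w'$ and $d=\|w-w'\|$. Then $\|y\|\le3$, $|f'(y)|\ge\varepsilon$, and

$$\|y\|\le\|Px\|+d\le\|x-f'(x)w\|+d\le\|P'x\|+2d=\|P'y\|+2d .$$

Now apply (i) to $P'$ and $y$. □

**Lemma 2.4** (Enflo [7]). *The space $E$ has an equivalent uniformly smooth norm. The derivative of the square of that norm is uniformly continuous on bounded sets.*

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $(e_i)$ be the unit vector basis. For a linear map $u$ from $\mathbb R^n$ into a Banach space, put $\ell(u)=(\mathbb E\|ug\|^2)^{1/2}$. The following is the usual dual form of Pisier's $K$-convexity theorem, which applies to both $E$ and $E^*$.

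**Lemma 2.5** ([20]; [22, Chapters 2 and 3]). *There is $K\ge1$ with the following property. For $Y=E$ or $Y=E^*$, every $n$ and every linear $u:\mathbb R^n\to Y$, there is a linear $v:\mathbb R^n\to Y^*$ with*

$$\ell(v)\le K,\qquad\sum_i\langle ue_i,ve_i\rangle=\ell(u).$$

A finite sequence $(y_i)$ is *3-unconditional* if $\|\sum a_iy_i\|\le3\|\sum b_iy_i\|$ whenever $|a_i|\le|b_i|$ for all $i$.

A *null net* is a bounded family $\xi=(\xi_s)$ that tends weakly to $0$ along a given ultrafilter on its index set. We put $|\xi|=\lim_s\|\xi_s\|$. For null nets $\xi^1,\dots,\xi^n$ with independent indices, let

$$N(a)=\lim_{s_1}\cdots\lim_{s_n}\Big\|\sum_{i=1}^na_i\xi^i_{s_i}\Big\|,\qquad a\in\mathbb R^n. \tag{2.2}$$

**Lemma 2.6.** *Suppose that all $|\xi^i|>0$. Then $N$ is a norm, and $N(a)\le2N(b)$ whenever $|a_i|\le|b_i|$ for all $i$. For each $\varepsilon>0$ there are indices $s_1,\dots,s_n$ such that*

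$$(1-\varepsilon)N(a)\le\Big\|\sum a_i\xi^i_{s_i}\Big\|\le(1+\varepsilon)N(a)\qquad\text{for all }a.$$

*Proof.* After the limits in $s_{i+1},\dots,s_n$ are taken, the expression in (2.2) is a convex Lipschitz function of $\xi^i_{s_i}$. It is therefore weakly lower semicontinuous, so replacing $a_i$ by $0$ does not increase $N$. This gives $N(a)\ge|a_i||\xi^i|$ and, by convexity, the factor $2$.

The seminorms inside (2.2) are uniformly Lipschitz and converge pointwise along the product ultrafilter. Hence they converge uniformly on the unit sphere of $\mathbb R^n$. □

## 3. Main Results

**Theorem 3.1.** *Let $E$ be a real uniformly convex Banach space.*

(i) *If $E$ is not isomorphic to a Hilbert space, then there is a nonexpansive mapping $S:E\to CB(E)$ whose values lie in the closed unit ball and which has no fixed point. In particular, $E$ fails the closed-valued fixed point property.*

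(ii) *The space $E$ has an equivalent uniformly convex norm with the closed-valued fixed point property if and only if it is isomorphic to a Hilbert space.*

We deduce this from Theorems 3.2, 3.3 and 3.5.

**Theorem 3.2.** *If the uniformly convex space $E$ fails condition (N), then there is a nonexpansive $S:E\to CB(E)$ with values in the closed unit ball and $Fix(S)=\emptyset$.*

*Proof.* We think of $x$ as a pursuer and of $y\in Sx$ as an evader with the same speed. The evader will follow a bounded route that eventually stays away from each point of $E$.

**Step 1.** Let $\|z\|=1$ and $\eta>\rho(z)$. We show that there is $\kappa>0$ with the following property. Whenever $\|f\|=1$, $f(z)\ge\eta$ and $a\in E$, some unit vector $v$ satisfies

$$f(v)\ge\kappa,\qquad\|v+sa\|\ge1\quad(s\ge0). \tag{3.1}$$

Suppose that, for each $n\ge2$, this fails for $\kappa=1/n$ and some $f_n,a_n$. Necessarily $a_n\neq0$, and we may take $\|a_n\|=1$.

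Given $x$, let $y=x+ta_n$ be the point of least norm on $x+\mathbb Ra_n$. Then $|t|\le2\|x\|$. If $y\ne0$, both vectors $\pm y/\|y\|$ satisfy the second condition in (3.1). Hence, in all cases,

$$|f_n(x)+tf_n(a_n)|=|f_n(y)|\le\|x\|/n .$$

Taking the supremum over unit vectors $x$ gives $|f_n(a_n)|\ge1/4$. Put $w_n=a_n/f_n(a_n)$ and $P_n=I-f_n\otimes w_n$. Then $1\le\|w_n\|\le4$. Since $P_nx=y-f_n(y)w_n$, we also have $\|P_n\|\le1+4/n$.

Let $f$ and $w$ be the weak limits of $f_n$ and $w_n$ along a free ultrafilter. Then $f(z)\ge\eta$ and $\|I-f\otimes w\|\le1$. Since $\|z-P_nz\|\ge\eta$, (2.1) gives $\|z-\frac12f(z)w\|<1$, so $w\neq0$.

Applying $I-f\otimes w$ to $w$ shows that $\theta=f(w)\in[0,2]$. The powers of the contraction $I-\frac12f\otimes w$ would be unbounded if $\theta=0$. So $\theta>0$, and these powers converge to $I-\theta^{-1}f\otimes w$. Thus $f/\|f\|\in\mathcal F$ and $\rho(z)\ge\eta$, a contradiction.

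**Step 2.** We construct short pieces of route, called *legs*.

By Lemma 2.4, fix a uniformly smooth norm with $\|x\|\le\|x\|_0\le D\|x\|$. Let $0<\varepsilon\le1$, and let $z$ be a unit vector with $\rho(z)<\eta:=\varepsilon/(5D)$. Choose $\sigma\in E^*$ with $\|\sigma\|=\sigma(z)=1$, and put

$$\Psi(b)=\sigma(b)-\varepsilon^{-2}\|b-\sigma(b)z\|_0^2,\qquad\mathcal T=\{b:\Psi(b)\ge0,\ \sigma(b)<1\}.$$

For $b\in\mathcal T$ we have $\sigma(b)\ge0$ and $\|b-\sigma(b)z\|_0\le\varepsilon$. Moreover,

$$\Psi'(b)z=1,\qquad1\le\|\Psi'(b)\|\le1+4D/\varepsilon\le1/\eta .$$

Apply Step 1 to $\Psi'(b)/\|\Psi'(b)\|$. For every $b\in\mathcal T$ and $a\in E$, we obtain a unit vector $v$ with

$$\Psi'(b)v\ge\kappa,\qquad\|v+sa\|\ge1\quad(s\ge0). \tag{3.2}$$

Since $\Psi'$ is uniformly continuous on bounded sets, there is $t\in(0,\varepsilon]$ such that

$$\Psi(b+tv)\ge\Psi(b)+t\kappa/2$$

whenever $b\in\mathcal T$, $\|v\|=1$ and $\Psi'(b)v\ge\kappa$.

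A *leg in direction $z$* is a translate of a polygon

$$b_0=0,\qquad b_{j+1}=b_j+tv_j,\qquad\|v_j\|=1,\quad\Psi'(b_j)v_j\ge\kappa,$$

stopped as soon as $\sigma(b_j)\ge1$. All vertices before the last belong to $\mathcal T$. Hence a leg has at most $1+2/(t\kappa)$ steps, and its length is at least $1$. Before translation, it stays within $2\varepsilon$ of the segment $[0,z]$ and ends within $3\varepsilon$ of $z$. The same construction applies to $-z$.

**Step 3.** We join the legs into routes.

Put $\varepsilon_k=2^{-k}/48$. Since (N) fails, we can choose inductively unit vectors $z_k$ and norming functionals $\sigma_k$ such that

$$\rho(z_k)<\varepsilon_k/(5D),\qquad\sigma_j(z_k)=0\quad(j<k).$$

Fix the data of Step 2 for the directions $\pm z_k$, with $\varepsilon=\varepsilon_k$.

Start at $y_0=z_1$. *Stage $k$* consists of a leg in direction $z_{k+1}$ followed by a leg in direction $-z_k$. A *route* is a finite initial part $(y_0,\dots,y_n)$ of any polygon that runs through stages $1,2,\dots$ in this way.

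Since $6\sum_k\varepsilon_k=1/8$, stage $k$ stays within $1/8$ of

$$\Gamma_k=[z_k,\,z_k+z_{k+1}]\cup[z_k+z_{k+1},\,z_{k+1}].$$

So all routes lie in the ball of radius $3$.

On $\Gamma_k$ we have $\max\{\sigma_k,\sigma_{k+1}\}\ge1/2$, while both functionals vanish on $\Gamma_j$ for $j\ge k+2$. Thus each $x$ is at distance less than $1/4$ from at most two of the sets $\Gamma_k$. The number of steps in stage $k$ is bounded independently of the route. Therefore, for each $x\in E$ there is $n(x)$ such that

$$d(x,[y_{n-1},y_n])\ge1/8\qquad\text{for all routes and all }n\ge n(x). \tag{3.3}$$

The $n$th step of any route lies in one of the first $n$ legs. Its length is therefore at least some $\tau_n\in(0,1]$ that does not depend on the route. Put

$$\gamma_0=1,\qquad\gamma_{n+1}=\tau_{n+1}\,\delta(\gamma_n/2)\in(0,1].$$

We claim that if $\|x-y_n\|\ge\gamma_n$, then the route can be continued so that

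$$\|x-y_{n+1}\|\ge\|y_{n+1}-y_n\|+\gamma_{n+1}. \tag{3.4}$$

Use (3.2) with $a=y_n-x$, and let $d=tv$ be the resulting step. The convex function $s\mapsto\|d+sa\|$ is nondecreasing on $[0,\infty)$. It thus suffices to prove $\|d+a\|\ge t+\gamma_{n+1}$ when $\|a\|=\gamma_n$. In that case $r=\|d+a\|\in[t,2]$, and (2.1) gives

$$t\le\|d+a/2\|\le r-t\,\delta(\gamma_n/2).$$

This proves the claim.

**Step 4.** We define the mapping.

Let $S_0x$ be the set of points $y$ for which some route $(y_0,\dots,y_n)$, $n\ge1$, satisfies

$$y\in[y_{n-1},y_n],\qquad\|x-y_n\|\ge\|y-y_n\|+\gamma_n. \tag{3.5}$$

This set is nonempty when $\|x\|\ge4$.

Let $y\in S_0x$ and $x'\in E$. Move $x$ to $x'$ along the segment at unit speed, and move $y$ towards $y_n$ at unit speed. The triangle inequality shows that (3.5) persists. When $y$ reaches $y_n$, continue the route using (3.4), and go on in the same way.

Each leg has finitely many steps and length at least $1$. So the time $\|x-x'\|$ is used up after finitely many steps. We obtain $y'\in S_0x'$ with $\|y-y'\|\le\|x-x'\|$.

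Consequently $Sx=\overline{S_0x}$ defines a nonexpansive mapping $E\to CB(E)$. Since (3.5) implies $\|x-y\|\ge\gamma_n$, (3.3) gives

$$d(x,Sx)\ge\min\{1/8,\gamma_1,\dots,\gamma_{n(x)}\}>0 .$$

The mapping $x\mapsto\frac13S(3x)$ has the required properties. □

**Theorem 3.3.** *A real uniformly convex Banach space satisfying condition (N) is isomorphic to a Hilbert space.*

*Proof.* Let $c$ and $E_0$ be as in (N). Steps 1–4 establish lower $\ell_2$ estimates for null nets. Steps 5–7 transfer these estimates to a subspace of finite codimension in $E^*$.

**Step 1.** We show that there is $M\ge1$ with the following property. For each $\varepsilon>0$ there is an integer $m$ such that any $a_1,\dots,a_k\in E$ admit an operator $R$ on $E$ with

$$\|R\|\le M,\qquad\operatorname{rank}R\le mk,\qquad\|a_l-Ra_l\|\le\varepsilon\|a_l\|\quad(1\le l\le k). \tag{3.6}$$

The operator $x\mapsto(f(x))_{f\in\mathcal F}$ into $\ell_\infty(\mathcal F)$ is bounded below on $E_0$. It therefore has closed range and a finite-dimensional kernel $E_1$. So $d(x,E_1)\le C_0\rho(x)$ for some constant $C_0$. Let $\Pi$ be a bounded projection onto $E_1$.

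Let $\varepsilon'\in(0,1)$. If $\|x\|\le1$ and $\rho(x)>\varepsilon'$, Lemma 2.3(i) provides a Flinn projection that lowers $\|x\|$ by at least $\varepsilon'\delta(\varepsilon')$. Hence at most $m'=\lceil1/(\varepsilon'\delta(\varepsilon'))\rceil$ such projections bring $x$ within $C_0\varepsilon'$ of $E_1$.

Flinn projections are contractions that fix $E_1$, so they never increase the distance to $E_1$. Treating $a_1,\dots,a_k$ in turn, we obtain a product $Q$ of at most $m'k$ Flinn projections with

$$d(Qa_l,E_1)\le C_0\varepsilon'\|a_l\|\qquad(1\le l\le k).$$

Put $R=I-(I-\Pi)Q$. Its rank is at most $m'k+\dim E_1$. For small $\varepsilon'$, it satisfies (3.6) with $M=1+\|I-\Pi\|$ and $m=m'+\dim E_1$.

**Step 2.** We show that there are $C_1\ge1$ and an integer $m$ such that

$$\ell(u)\le C_1\sup_U\ell(uU)+\frac{C_1n}{\sqrt k} \tag{3.7}$$

for all $n,k\ge1$ and all linear maps $u$ from $\mathbb R^n$ into $E$ or $E^*$ with $\|ue_i\|\le1$. The supremum is over orthogonal projections $U$ on $\mathbb R^n$ of rank at most $mk$.

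Take $\varepsilon=1/(2K)$ in Step 1. Consider arbitrary linear maps $u:\mathbb R^n\to E$ and $v:\mathbb R^n\to E^*$. Let $g^1,\dots,g^k$ be independent standard Gaussian vectors, and put $Z=\sum_lg^l(g^l)^{\mathsf T}-kI$.

For each outcome, choose $R$ as in (3.6) for the vectors $a_l=ug^l$. Then

$$\sum_l\langle(I-R)ug^l,vg^l\rangle=k\sum_i\langle(I-R)ue_i,ve_i\rangle+\sum_i\langle(I-R)ue_i,vZe_i\rangle. \tag{3.8}$$

Let $U$ be the orthogonal projection onto $(\ker Ru)^\perp$. Its rank is at most $mk$. With $R$ fixed and a fresh Gaussian vector $g$,

$$\Big|\sum_i\langle Rue_i,ve_i\rangle\Big|=|\mathbb E\langle RuUg,vg\rangle|\le M\ell(uU)\ell(v).$$

Thus (3.8) yields

$$\Big|\sum_i\langle ue_i,ve_i\rangle\Big|\le M\ell(v)\sup_U\ell(uU)+\frac\varepsilon k\sum_l\|ug^l\|\|vg^l\|+\frac{1+M}{k}\sum_i\|ue_i\|\|vZe_i\| . \tag{3.9}$$

The same inequality holds with $u$ and $v$ interchanged, because $Z$ is symmetric and $R^*$ has the same norm and rank as $R$. Inequality (3.9) no longer involves $R$, so we may take expectations.

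Fix $i$ and put $\chi=\sum_l(g_i^l)^2$. The $i$th coordinate of $Ze_i$ is $\chi-k$. Conditionally on $(g_i^l)_l$, the other coordinates are independent centered Gaussians of variance $\chi$. Hence

$$\mathbb E\|vZe_i\|\le\sqrt{2k}\,\|ve_i\|+\sqrt k\,\ell(v)\le3\sqrt k\,\ell(v).$$

Now let $\|ue_i\|\le1$ and choose $v$ by Lemma 2.5. The expectation of (3.9) gives

$$\ell(u)\le MK\sup_U\ell(uU)+\tfrac12\ell(u)+3(1+M)Kn/\sqrt k .$$

This is (3.7) with $C_1=6(1+M)K$. The interchanged inequality gives the case of $E^*$.

**Step 3.** We show that there is $\Lambda$ such that every 3-unconditional sequence $y_1,\dots,y_r$ in the unit ball of $E$ or $E^*$ satisfies

$$\|y_1+\dots+y_r\|\le\Lambda\sqrt r . \tag{3.10}$$

Let $\Lambda_n\le\sqrt n$ be the best constant for lengths $r\le n$. Take such a sequence and put $ue_i=y_i$.

Signed subsequences are again 3-unconditional. If $(a_j^*)$ is the decreasing rearrangement of $(|a_j|)$, summation by parts and Hölder's inequality give

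$$\|ua\|\le\Lambda_n\sum_{j\le r}a_j^*\,j^{-1/2}\le3^{3/4}r^{1/4}\Lambda_n\|a\|_4 .$$

For an orthogonal projection $U$ of rank at most $mk$,

$$\mathbb E\|Ug\|_4^4=3\sum_i\|Ue_i\|_2^4\le3mk .$$

Therefore $\ell(uU)\le3\Lambda_n(rmk)^{1/4}$. Also, unconditionality and $\mathbb E|g_i|=\sqrt{2/\pi}$ give $\|\sum y_i\|\le4\ell(u)$.

Choose $\theta\in(0,1)$ with $12C_1(2m\theta)^{1/4}\le1/2$. If $r\ge1/\theta$, apply (3.7) with $k=\lceil\theta r\rceil\le2\theta r$. We obtain

$$r^{-1/2}\Big\|\sum y_i\Big\|\le\tfrac12\Lambda_n+4C_1\theta^{-1/2}.$$

For $r<1/\theta$ this bound is trivial. Hence $\Lambda_n\le8C_1\theta^{-1/2}$ for all $n$.

**Step 4.** We show that null nets in $E$, and null nets in $E^*$, satisfy

$$N(a)\ge\frac1{4\Lambda^3}\Big(\sum_ia_i^2|\xi^i|^2\Big)^{1/2}. \tag{3.11}$$

We may assume that $|\xi^i|=1$, $a_i\ne0$ and $\sum a_i^2=1$.

By Lemma 2.6, (3.10) applies to every norm of the form (2.2). That is, a sum of $r$ disjointly supported vectors of norm at most $\beta$ has norm at most $\Lambda\beta\sqrt r$.

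Choose norming functionals for $\xi^i_s$, subtract their weak limit, and divide by $2$. This gives null nets $\phi^i$ in the dual space with

$$\tfrac12\le|\phi^i|\le1,\qquad\lim_s\langle\xi_s^i,\phi_s^i\rangle=\tfrac12 .$$

Take $n$ consecutive copies of the whole list, with independent indices, and put

$$\Xi=\sum_{j=1}^n\sum_{i=1}^na_i\xi^i_{s_{j,i}},\qquad\Phi=\sum_{j=1}^n\sum_{i=1}^na_i\phi^i_{s_{j,i}} .$$

In the iterated limit all cross terms vanish, so $\lim\langle\Xi,\Phi\rangle=n/2$. Grouping the terms of $\Xi$ according to $j$ gives $\lim\|\Xi\|\le\Lambda\sqrt n\,N(a)$.

For $\Phi$ we group differently. For each $i$, split its $n$ terms into at most $na_i^2+1$ groups, each of size at most $\lceil a_i^{-2}\rceil\le2a_i^{-2}$. Every group has limiting norm at most $\sqrt2\Lambda$, and there are at most $2n$ groups in all. Hence $\lim\|\Phi\|\le2\Lambda^2\sqrt n$.

It follows that $n/2\le2\Lambda^3nN(a)$, which is (3.11).

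**Step 5.** We prove square function estimates for certain limits of Flinn pairs.

Call $(h,w)$ a *good pair*, and $h$ a *good functional*, if there are Flinn pairs $(f_s,w_s)$ and an ultrafilter such that

$$f_s\rightharpoonup h,\qquad w_s\rightharpoonup w,\qquad\|f_s-h\|\ge c/2\quad\text{for all }s.$$

Then $\|I-h\otimes w\|\le1$. For each $s$, weak lower semicontinuity gives $\lim_{s'}\|f_s-f_{s'}\|\ge c/2$. By Lemma 2.3(ii) with $\varepsilon=c/3$ and the triangle inequality,

$$\lim_s\|w_s-w\|\ge b:=\tfrac c{12}\,\delta(c/9).$$

Note that $b\le c/2$.

Let $(h_1,w_1),\dots,(h_n,w_n)$ be good pairs, with repetitions allowed. For $x_0\in E$ and $\phi_0\in E^*$, define

$$x_i=x_{i-1}-h_i(x_{i-1})w_i,\qquad\phi_i=\phi_{i-1}-\phi_{i-1}(w_i)h_i .$$

We claim that, with $C_2=8\Lambda^3/b$,

$$\sum_{i=1}^n|h_i(x_{i-1})|^2\le C_2^2\|x_0\|^2,\qquad\sum_{i=1}^n|\phi_{i-1}(w_i)|^2\le C_2^2\|\phi_0\|^2 . \tag{3.12}$$

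Let $(f^i_s,w^i_s)$ be the Flinn pairs that define $(h_i,w_i)$, and let $P^i_s$ be their projections. Put $\xi^i_s=w^i_s-w_i$ and $a_i=h_i(x_{i-1})$.

For $j<i$ we have $\lim_{s_j}\lim_{s_i}f^i_{s_i}(\xi^j_{s_j})=0$. By induction on $n$,

$$\lim_{s_1}\cdots\lim_{s_n}\Big\|P^n_{s_n}\cdots P^1_{s_1}x_0-x_n+\sum_{i=1}^na_i\xi^i_{s_i}\Big\|=0 .$$

The product of projections is a contraction, and $\|x_n\|\le\|x_0\|$. Thus $N(a)\le2\|x_0\|$, and (3.11) gives the first inequality in (3.12). The second follows in the same way from the adjoint projections and the null nets $f^i_s-h_i$.

**Step 6.** We show that the closed span $W\subset E^*$ of the good functionals is isomorphic to a Hilbert space.

Fix good pairs $(h_i,w_i)$, $1\le i\le r$, and put

$$L=I-\frac1r\sum_{i=1}^rh_i\otimes w_i .$$

Then $\|L\|\le1$. Apply (3.12) to a sequence of pairs drawn independently and uniformly from this list, starting at $x$ and $\phi$. We have $\mathbb Ex_k=L^kx$ and $\mathbb E\phi_k=(L^*)^k\phi$, and each draw is independent of the earlier ones. Jensen's inequality therefore gives

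$$\sum_{k\ge0}\frac1r\sum_i|h_i(L^kx)|^2\le C_2^2\|x\|^2, \tag{3.13}$$

$$[\phi]^2:=\sum_{k\ge0}\frac1r\sum_i|\phi(L^kw_i)|^2\le C_2^2\|\phi\|^2 . \tag{3.14}$$

The seminorm $[\cdot]$ comes from a semi-inner product. Since

$$I-L^{2n}=\sum_{k<n}L^k(I-L)L^k(I+L),$$

we have

$$\phi(x)-\phi(L^{2n}x)=\sum_{k<n}\frac1r\sum_i\phi(L^kw_i)\,h_i\big(L^k(I+L)x\big).$$

By the Cauchy–Schwarz inequality and (3.13), the right side is at most $2C_2[\phi]\|x\|$ in absolute value.

If $\phi\in\operatorname{span}\{h_1,\dots,h_r\}$, then $\phi(L^{2n}x)\to0$ by (3.13). Together with (3.14), this gives

$$(2C_2)^{-1}\|\phi\|\le[\phi]\le C_2\|\phi\|$$

on this span. The constants do not depend on the list of pairs. Take the limit of the quadratic forms $[\cdot]^2$ along an ultrafilter refining the inclusion order on finite sets of good pairs. This yields an equivalent inner product norm on the span of all good functionals, and hence on $W$.

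**Step 7.** We show that $W$ has finite codimension in $E^*$.

Suppose not. By reflexivity, the subspace

$$V_1=\{x\in E_0:h(x)=0\text{ for all }h\in W\}$$

is infinite-dimensional. Let $\mathcal K$ be the weak closure of $\mathcal F$, which is weakly compact. If $h\in\mathcal K$ is not good, it has a weakly open neighbourhood $O_h$ such that $\|f-h\|<c/2$ for all $f\in\mathcal F\cap O_h$.

We choose subspaces $V_j$ of finite codimension in $V_1$ and unit vectors $z_j\in V_j$ inductively. Given $z_j$, the set

$$\{h\in\mathcal K:|h(z_j)|\ge2^{-j}\}$$

is weakly compact and contains no good functional. Cover it by finitely many sets $O_h$. Let $V_{j+1}$ be the intersection of $V_j$ with the kernels of these finitely many $h$.

Put

$$M_n=\max\Big\{\Big\|\sum_{i\le n}\theta_iz_i\Big\|:|\theta_i|\le1\Big\},$$

and let $y=\sum_{i\le n}\theta_iz_i$ attain this maximum. Let $f\in\mathcal F$. If $|f(z_j)|<2^{-j}$ for all $j\le n$, then $|f(y)|\le1$. Otherwise, take the first $j$ for which this fails. Then $f$ is within $c/2$ of a functional that vanishes on all $z_i$ with $i>j$. In both cases,

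$$|f(y)|\le2+\tfrac c2M_n .$$

Since $y\in E_0$, we get $cM_n\le2+\frac c2M_n$. Hence $1\le M_n\le4/c$ for all $n$.

On the other hand, applying (2.1) to $y\pm z_{n+1}$ gives

$$M_n\le\big(1-\delta(c/2)\big)M_{n+1}.$$

This is impossible for a bounded sequence with $M_1=1$.

Thus $E^*$ is the sum of $W$ and a finite-dimensional space. By Step 6, $E^*$ is isomorphic to a Hilbert space, and so is $E$. □

It remains to treat Hilbert spaces. We add to Halpern's iteration [8] a family of inertial terms, each clipped to a ball of its own radius.

**Algorithm 3.4.** *Let $\mathscr H$ be a Hilbert space and let $S:\mathscr H\to CB(\mathscr H)$ be nonexpansive. Let $\Pi_j$ be the metric projection onto the closed ball with center $0$ and radius $1/j$. Put $\alpha_n=4/(n+3)$, and $m_{n,j}=0$ for $j\ge n$. Choose $u,x_1\in\mathscr H$ and $v_1\in Sx_1$. For $n\ge1$, let*

$$\begin{cases}
m_n=\sum_{j=1}^n2^{-j-1}m_{n,j},\\[2pt]
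x_{n+1}=\alpha_n(u+m_n)+(1-\alpha_n)v_n,\\[2pt]
v_{n+1}\in Sx_{n+1},\quad\|v_{n+1}-v_n\|\le\|x_{n+1}-x_n\|+n^{-3},\\[2pt]
m_{n+1,j}=\Pi_j(m_{n,j}+v_{n+1}-v_n),\quad1\le j\le n.
\end{cases}$$

The choice of $v_{n+1}$ is possible because $S$ is nonexpansive.

**Theorem 3.5.** *If $\bigcup_xSx$ is bounded, then the sequence $\{x_n\}$ generated by Algorithm 3.4 converges strongly to a fixed point of $S$. In particular, every Hilbert space has the closed-valued fixed point property.*

*Proof.* **Step 1.** We prove an energy estimate.

Put $d_n=v_n-v_{n-1}$ and $q_n=v_n-u-m_n$. The sequence $\{q_n\}$ is bounded, and $\|m_n-m_{n-1}\|\le\frac12\|d_n\|$. Since $x_{n+1}=v_n-\alpha_nq_n$, for $n\ge2$ we have

$$x_{n+1}-x_n=a_n+\frac{4q_{n-1}}{(n+2)(n+3)},\qquad a_n=(1-\alpha_n)d_n+\alpha_n(m_n-m_{n-1}).$$

Here $\|a_n\|\le\frac{n+1}{n+3}\|d_n\|$. The rule for choosing $v_{n+1}$ gives

$$(n+2)(n+3)\|d_{n+1}\|\le(n+1)(n+2)\|d_n\|+O(1).$$

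So $\|d_n\|=O(1/n)$, and consequently $\langle a_n,q_{n-1}\rangle=\langle d_n,q_n\rangle+O(n^{-2})$. Squaring the same rule gives

$$(n+2)(n+3)\|d_{n+1}\|^2\le(n+1)(n+2)\|d_n\|^2+8\langle d_n,q_n\rangle+O(n^{-2}).$$

Thus the partial sums of $\sum\langle d_n,q_n\rangle$ are bounded below.

The partial sums of $\sum\langle d_n,v_n-u\rangle$ are bounded above, because

$$2\langle d_n,v_n-u\rangle=\|v_n-u\|^2-\|v_{n-1}-u\|^2+\|d_n\|^2 .$$

Hence

$$\sup_k\sum_{n=2}^k\langle d_n,m_n\rangle<\infty. \tag{3.15}$$

**Step 2.** We prove convergence.

For $n>j$, let

$$r_{n,j}=(v_n-m_{n,j})-(v_{n-1}-m_{n-1,j}).$$

This is the part of $m_{n-1,j}+d_n$ removed by $\Pi_j$, so $\langle r_{n,j},m_{n,j}\rangle=\|r_{n,j}\|/j$. It follows that

$$\langle d_n,m_{n,j}\rangle\ge\tfrac12\big(\|m_{n,j}\|^2-\|m_{n-1,j}\|^2\big)+\|r_{n,j}\|/j .$$

Multiply by $2^{-j-1}$ and sum over $n$ and $j$. Using $m_{j,j}=0$ and (3.15), we get $\sum_n\|r_{n,j}\|<\infty$ for every $j$.

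Thus $\{v_n-m_{n,j}\}_n$ converges for every $j$. Since $\|m_{n,j}\|\le1/j$, the sequence $\{v_n\}$ is Cauchy. Let $p$ be its limit. Then $x_n\to p$, and

$$d(p,Sp)\le\|p-v_n\|+\|x_n-p\|\to0 .$$

As $Sp$ is closed, $p\in Sp$.

Finally, let $C\subset\mathscr H$ be nonempty, bounded, closed and convex, and let $S:C\to CB(C)$ be nonexpansive. Apply the result to $S\circ P_C$, where $P_C$ is the metric projection. Its fixed point lies in $C$, so it is a fixed point of $S$. □

*Proof of Theorem 3.1.* If $E$ is not isomorphic to a Hilbert space, it fails (N) by Theorem 3.3. Theorem 3.2 then gives (i). Applying (i) to each equivalent uniformly convex norm gives the "only if" part of (ii). Theorem 3.5 gives the "if" part. □

**Remark 3.6.** The results relate to earlier work as follows.

(a) Theorem 3.3 is akin to two classical characterizations of Hilbert space. Kakutani's isometric theorem [10] requires norm-one projections onto all subspaces. The isomorphic theorem of Lindenstrauss and Tzafriri [15] requires all subspaces to be complemented. Condition (N) concerns only a norming family of hyperplanes, but it is used here together with uniform convexity.

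(b) The evasion in Theorem 3.2 adapts Besicovitch's strategy in the lion and man game; see [2]. Condition (3.4) is related to the minimal points of Beauzamy and Maurey [1]. A different pursuit game is linked to fixed points in [16].

(c) In Theorem 3.3, Steps 1–3 are inspired by Johnson and Pisier's work on proportional approximation [9]. Step 4 adapts Johnson's argument for weak Hilbert spaces, recorded in [21]. Step 7 is a Szlenk-type derivation [23].

(d) The clipped terms in Algorithm 3.4 are stop operators from the theory of hysteresis [12]. Their use to force convergence is close in spirit to the games of Deville and Matheron [5].

## 4. Examples

We first list some spaces covered by Theorem 3.1, and then show that being isomorphic to a Hilbert space does not suffice for the given norm.

**Example 4.1.** Theorem 3.1(i) applies to every equivalent uniformly convex norm on each of the following spaces:

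- infinite-dimensional $L_p$ spaces and the Schatten classes $S_p$, for $1<p<\infty$, $p\ne2$;
- the 2-convexified Tsirelson space, although it is a weak Hilbert space [21];
- the sums $(\sum\oplus\,\ell_{p_n}^{k_n})_2$ with $2<p_n\le3$, $p_n\to2$ and $k_n^{1/2-1/p_n}\to\infty$.

**Example 4.2.** Let $1<q<\infty$ with $q\neq2$, let $F=\ell_q^2$, and let $E=\ell_2(F)$. This space is uniformly convex [4], and its distance to $\ell_2$ tends to $1$ as $q\to2$. Nevertheless, it fails the closed-valued fixed point property.

*Solution.* Let $J$ denote the normalized duality mapping, and let $(f,w)$ be a Flinn pair. A vector $x$ has least norm on $x+\mathbb Rw$ exactly when $f(x)=0$. Hence $\langle w,Jx\rangle=0$ if and only if $f(x)=0$.

Suppose that two blocks of $f$, say $f_1$ and $f_2$, are nonzero. Choose $b\in F$ with $f_2(b)=1$. Then $\lambda=\langle w_2,Jb\rangle\neq0$. Testing with $x=(a,-f_1(a)b,0,\dots)$ gives

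$$\langle w_1,Ja\rangle=\lambda f_1(a)\qquad(a\in F).$$

So $w_1\ne0$, and integration yields

$$\|a+tw_1\|^2=\|a\|^2+2\lambda tf_1(a)+\lambda t^2f_1(w_1).$$

Letting $a$ range over a line complementary to $\mathbb Rw_1$, we see that the squared norm of $F$ is a quadratic form. This is false for $q\ne2$.

Thus each $f\in\mathcal F$ is supported on one block, and $\rho(x)\le\sup_k\|x_k\|$. Every subspace of finite codimension contains $n$ disjointly supported unit vectors, for every $n$. Their sum has norm $\sqrt n$, while its seminorm $\rho$ is at most $1$. So (N) fails, and Theorem 3.2 applies. □

We have not determined exactly which equivalent norms on a Hilbert space have the closed-valued fixed point property. Our results also leave open whether Theorem 3.1(i) holds with closed convex values, or without uniform convexity.
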